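# NEARLY OPTIMAL CONVERGENCE RATES FOR SEMI-COMPACT ASYMPTOTICALLY QUASI-NONEXPANSIVE MAPPINGS AND INVERSE-STRONGLY MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how much semi-compactness speeds up the search for a fixed point of an asymptotically quasi-nonexpansive mapping $S$ that also solves the variational inequality of an inverse-strongly monotone mapping $A$. The domain is a bounded closed convex subset of a Hilbert space, a solution is assumed to exist, and the defining constants of $S$ and $A$ are known. We measure semi-compactness by the best constants $\kappa_d(\varepsilon)$ in an error bound relative to an affine subspace of dimension less than $d$. A hybrid method that knows neither these constants nor the subspaces reaches residual $\varepsilon$ in $\min_d d\,\kappa_d(\varepsilon)^2$ steps, up to logarithmic factors. Each step evaluates $A$ and two powers of $S$. If $S$ is continuous and semi-compact, the outputs converge strongly to the nearest solution. In infinite dimensions this order is optimal in the worst case, even among randomized methods. For a single nonexpansive mapping the corresponding order is $\min_d d\,\kappa_d(\varepsilon)$. We also prove a weaker upper bound for nonexpansive self-mappings of a ball in an arbitrary Banach space.

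*2020 Mathematics Subject Classification.* 47H09, 47J25, 47J26, 65Y20.

*Key words and phrases.* Semi-compact mapping, asymptotically quasi-nonexpansive mapping, variational inequality, hybrid method, rate of convergence.

## 1. Introduction and preliminaries

Let $H$ be a real Hilbert space, and let $C\subset H$ be closed and convex, with diameter $D\in(0,\infty)$ and metric projection $P_C$.

A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. Fix $\lambda\in(0,2\alpha]$. Then $U=P_C(I-\lambda A)$ is nonexpansive, and its fixed points form the solution set $VI(C,A)$ of the variational inequality for $A$.

A mapping $S:C\to C$ with fixed point set $F(S)\ne\emptyset$ is *asymptotically quasi-nonexpansive* if there are numbers $1\le k_n\to1$ with
$$\|S^nx-p\|\le k_n\|x-p\|\qquad(x\in C,\ p\in F(S),\ n\ge1).$$
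It is *semi-compact* if every sequence in $C$ with $\|x_n-Sx_n\|\to0$ has a norm convergent subsequence. We write
$$F=F(S)\cap VI(C,A),\qquad r(x)=\max\{\|x-Sx\|,\|x-Ux\|\},$$
and call $r(x)$ the *residual*.

Building on the hybrid methods of [13, 12], He, Xu and He [11] gave a strong convergence theorem for the problem of finding a point of $F$ when $S$ is uniformly Lipschitzian and semi-compact. They use semi-compactness to extract a subsequence, and obtain no rate. For continuous quasi-nonexpansive mappings, the shrinking projection method [17] converges without any compactness [3]. This leaves the question of what semi-compactness contributes to the speed of convergence.

The standard rates are of two kinds. Those of the first kind ignore dimension. Hybrid methods for quasi-nonexpansive mappings reach residual $\varepsilon$ in $O(D^2/\varepsilon^2)$ steps. For one nonexpansive mapping, Halpern's iteration needs $O(D/\varepsilon)$ steps [16]; this is optimal, and error bounds give better rates [15]. Rates of the second kind are logarithmic in $1/\varepsilon$ but depend on the dimension of the space [14, 4]. In convex minimization, Bubeck and Lee [5] obtain bounds of both kinds with one method, and Gladin [8] adapts the working dimension of a cutting-plane method to low-dimensional structure of the gradients.

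Semi-compactness gives weaker information. It says only that points of small residual lie near some finite-dimensional subspace. This subspace is unknown, the image of $S$ need not be compact, and the vectors $x-Sx$ may point in any direction. We measure this information by the following numbers. For $0<\varepsilon\le D$ and $d\ge1$, let $\kappa_d(\varepsilon)$ be the infimum of all $\kappa\ge1$ for which some affine subspace $E$ of dimension less than $d$ satisfies
$$\operatorname{dist}(x,E)\le\kappa\max\{\varepsilon,r(x)\}\qquad(x\in C).\tag{1.1}$$
We always have $\kappa_1(\varepsilon)\le D/\varepsilon$. An error bound $\|x-p\|\le\kappa r(x)$ with $\kappa\ge1$ gives $\kappa_1(\varepsilon)\le\kappa$. If $\dim H<d$, then $\kappa_d(\varepsilon)=1$. Lemma 1.2 shows that these numbers characterize semi-compactness.

In this paper we prove that, up to logarithmic factors, the worst-case number of steps in an infinite-dimensional Hilbert space is
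$$\min_d\,d\,\kappa_d(\varepsilon)^2$$
for the problem of [11] (Theorems 2.2 and 2.3), and $\min_d d\,\kappa_d(\varepsilon)$ for one nonexpansive mapping (Theorem 3.1). The two kinds of rates above are the extreme cases of these formulas. Their product form resembles the cost of small outlying eigenvalues in the conjugate gradient method [2], but Theorem 2.2 obtains it without linearity or even continuity of $S$. Theorem 3.2 uses a different argument to give an upper bound for nonexpansive self-mappings of a ball in any Banach space. Section 4 treats compact perturbations of linear operators and smooth Fredholm problems.

An algorithm learns about the mappings only by evaluating them at points of their domain, and only evaluations are counted. Logarithms are to base 2, $c$ denotes absolute constants, $B(x,R)$ is a closed ball, and $\ell=\log(4D/\varepsilon)$.

**Lemma 1.1** (Grünbaum [9]). *Let $K\subset\mathbb R^h$, $h\ge1$, be a compact convex set with nonempty interior. A compact convex subset of $K$ that misses the centroid of $K$ has volume at most $(1-1/e)\operatorname{vol}K\le\frac23\operatorname{vol}K$.*

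**Lemma 1.2.** *Every sequence in $C$ with $r(x_n)\to0$ has a convergent subsequence if and only if $\inf_d\varepsilon\kappa_d(\varepsilon)\to0$ as $\varepsilon\to0$. In particular, this holds when $S$ is semi-compact.*

*Proof.* Assume the first property and let $\delta>0$. For some $t>0$, finitely many balls of radius $\delta$ cover $\{r\le t\}$. Otherwise we could choose a $\delta$-separated sequence with $r(x_n)\le1/n$. Let $E$ be the affine hull of their centers and a point of $C$. If $\varepsilon\le\min\{\delta,\delta t/D\}$, then (1.1) holds with $\kappa=\delta/\varepsilon$.

Conversely, if $\varepsilon\kappa_d(\varepsilon)<\delta$ and $r(x_n)\to0$, then all but finitely many $x_n$ lie within $\delta$ of a finite-dimensional subspace. Since $\delta$ is arbitrary and $C$ is bounded, the sequence is totally bounded. □

The next estimate is of a kind used for greedy reduced bases [7].

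**Lemma 1.3.** *Let $E$ be a linear subspace of dimension at most $d$ in a Hilbert space, and let $\rho\ge1$. If $\|z_j\|\le\rho$ and $\operatorname{dist}(z_j,E)\le1$ for $1\le j\le h$, then the parallelepiped spanned by the $z_j$ has $h$-dimensional volume at most $2^h\rho^d$.*

*Proof.* Write $z_j=P_Ez_j+(z_j-P_Ez_j)$ and expand $z_1\wedge\dots\wedge z_h$ into $2^h$ terms. Terms with more than $d$ factors $P_Ez_j$ vanish. By Hadamard's inequality, each remaining term has norm at most $\rho^d$. □

## 2. The convergence theorem

In this section we combine the shrinking projection method [17] with the center-of-gravity method (see [14]). We first treat an abstract problem.

Let $0<\eta\le R/2$ and $\rho=R/\eta$. Suppose that an oracle answers each query $x\in B(0,R)$ with a unit vector $g$ and a number $t\ge\eta$. For a parameter $\sigma\ge1$, start from $Q_1=B(0,R)$, $V_1=\{0\}$, $u_1=0$, and put
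$$
\begin{cases}
x_n=P_{Q_n\cap(u_n+V_n^\perp)}(0),\quad\text{with answer }(g_n,t_n),\\
Q_{n+1}=\{v\in Q_n:\langle g_n,x_n-v\rangle\ge t_n\},\\
V_{n+1}=V_n+\mathbb Rx_n\ \text{ if }\|x_n-u_n\|>4\sigma t_n,\quad V_{n+1}=V_n\ \text{ otherwise},\\
u_{n+1}=u_n\ \text{ if }V_{n+1}=V_n\text{ and }u_n\in P_{V_n}Q_{n+1},\\
u_{n+1}=\text{the centroid of }P_{V_{n+1}}Q_{n+1}\ \text{ otherwise.}
\end{cases}\tag{2.1}
$$
The scheme stops as soon as $Q_{n+1}$ contains no ball of radius $\eta$. Until then, $P_{V_n}Q_n$ is a compact convex body in $V_n$ containing $u_n$, so $x_n$ is well defined.

The *sliced hybrid method* runs copies of (2.1) with $\sigma=1,2,4,\dots,2^{\lceil\log\rho\rceil}$, one step of each in turn. It stops when one copy stops.

**Lemma 2.1.** *Let $\kappa\ge1$ and let $E$ be an affine subspace of dimension less than $d$. Suppose that the sliced hybrid method has made $N$ queries, and that each query $x$ and its answer $(g,t)$ satisfy $\operatorname{dist}(x,E)\le\kappa t$. Then $N\le c\,d\kappa^2\log^4\rho$.*

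*Proof.* The hypothesis always holds with $E=\{0\}$, $d=1$ and $\kappa=\rho$. So we may assume $d\kappa^2\le\rho^2$. Replace $E$ by its linear span, which has dimension at most $d$. One of the $O(\log\rho)$ copies has $\kappa\le\sigma<2\kappa$. It suffices to show that this copy has made $O(d\sigma^2\log^3\rho)$ steps.

Divide its steps into *blocks*, starting a new block whenever the last line of (2.1) is used. Let $h$ be the number of completed blocks that ended with an enlargement of $V_n$, and let $b$ be the number of other completed blocks.

*First we bound $h$.* Note that $\|x_n-u_n\|=\operatorname{dist}(x_n,V_n)$. Let $z_1,\dots,z_h$ be the vectors $x_n/(\sigma t_n)$ at the enlarging steps. Each is at distance more than 4 from the span of the preceding ones, so they span a volume of at least $4^h$. They also satisfy the hypotheses of Lemma 1.3. Hence $4^h\le2^h\rho^d$, and
$$h\le d\log\rho\le\rho^3.\tag{2.2}$$

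*Next we bound $b$.* Let $\omega_n$ be the volume of $P_{V_n}Q_n$ in $V_n$, with $\omega_n=1$ when $V_n=\{0\}$. An enlarging step multiplies $\omega_n$ by at most $2R$, since the new projection lies in the product of the old one and $[-R,R]$. Other steps do not increase $\omega_n$.

A block that ends without an enlargement has $V_n\neq\{0\}$, and it removes from the projection the centroid computed at its start. By Lemma 1.1 it multiplies the volume by at most $2/3$. The current projection contains a ball of radius $\eta$, hence a cube of side $2\eta/\sqrt h$. Thus either $h=b=0$, or
$$(2\eta/\sqrt h)^h\le(2R)^h(2/3)^b.$$
With (2.2), this gives $b\le2h\log(\rho\sqrt h)\le5d\log^2\rho$.

*Finally we bound the length of a block.* Within a block, $u_n=u$ and $V_n=V$ are constant, and $x_n$ is the point of $Q_n\cap(u+V^\perp)$ nearest to $u$. Let $n$ and $n+1$ belong to the block. Then $x_{n+1}$ lies in that set, and $\|x_{n+1}-x_n\|\ge t_n$ by the definition of $Q_{n+1}$. The projection inequality gives
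$$\|x_{n+1}-u\|^2\ge\|x_n-u\|^2+t_n^2.$$
Since $V$ was not enlarged, $t_n\ge\max\{\eta,\|x_n-u\|/(4\sigma)\}$. A block of $j\ge2$ steps therefore satisfies
$$R^2\ge\eta^2\Big(1+\frac1{16\sigma^2}\Big)^{j-2},$$
so $j\le2+32\sigma^2\log\rho$. There are at most $h+b+1$ blocks, and the lemma follows. □

**Theorem 2.2.** *Let $A:C\to H$ be $\alpha$-inverse-strongly monotone, let $S:C\to C$ be asymptotically quasi-nonexpansive, and suppose $F\ne\emptyset$. Take a point $x_0\in C$ as the origin. Given $0<\varepsilon\le D$, choose $m\ge1$ with*
$$(\max\{k_m,k_{m+1}\}^2-1)D^2\le\varepsilon^2/36.$$
*Run the sliced hybrid method with $R=2D$ and $\eta=\varepsilon/24$, answering a query $x$ by*
$$
\begin{cases}
y=UP_Cx,\qquad z=S^my,\\
q=\text{a point of }\{y,z,Sz\}\text{ farthest from }x,\qquad s=\|x-q\|,\\
g=(x-q)/s,\quad t=s/4&\text{if }s>\varepsilon/3,\\
g=\text{a unit vector with }\langle g,x\rangle=\|x\|,\quad t=\eta&\text{if }s\le\varepsilon/3.
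\end{cases}\tag{2.3}
$$
*Then the method stops after at most*
$$c\,\ell^4\min_{d\ge1}d\,\kappa_d(\varepsilon)^2\tag{2.4}$$
*queries, and some query has $s\le\varepsilon/3$. Among such queries choose one of least norm, and let $z_\varepsilon$ be its point $z$. Then*
$$r(z_\varepsilon)\le\varepsilon,\qquad\|z_\varepsilon-x_0\|\le\operatorname{dist}(x_0,F)+\varepsilon.\tag{2.5}$$
*If $S$ is also continuous and semi-compact, then $z_\varepsilon\to P_Fx_0$ strongly as $\varepsilon\to0$.*

*Proof.* For every query we have $\|z-Sz\|\le2s$ and
$$\|z-Uz\|\le\|z-y\|+\|UP_Cx-UP_Cz\|\le3s.$$
Thus $r(z)\le3s$. If $E$ and $\kappa$ satisfy (1.1), then in both cases of (2.3),
$$\operatorname{dist}(x,E)\le s+\kappa\max\{\varepsilon,3s\}\le32\kappa t.$$
Also $t\ge\eta$. Lemma 2.1 now gives (2.4).

Next let $p\in F$. Since $\|y-p\|\le\min\{\|x-p\|,D\}$, the choice of $m$ gives $\|q-p\|^2\le\|x-p\|^2+\varepsilon^2/36$. If $s>\varepsilon/3$, it follows that
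$$\langle g,x-p\rangle=\frac{s^2+\|x-p\|^2-\|q-p\|^2}{2s}\ge\frac{3s}8\ge t+\eta.$$
Such a query removes no point of the ball $B(p,\eta)\subset Q_1$.

The copy that stops has removed some point of this ball. It has therefore made a query with $s\le\varepsilon/3$ and $\langle g,x-p\rangle<2\eta$. For that query, $\|x\|<\|p\|+2\eta$. Hence $\|z_\varepsilon\|\le\|p\|+2\eta+\varepsilon/3$. Since $p\in F$ is arbitrary and $r(z_\varepsilon)\le3s\le\varepsilon$, we obtain (2.5).

Now let $S$ be continuous and semi-compact. If $p,p'\in F(S)$ and $w=\beta p+(1-\beta)p'$ with $0\le\beta\le1$, then
$$
\begin{aligned}
\|S^nw-w\|^2&=\beta\|S^nw-p\|^2+(1-\beta)\|S^nw-p'\|^2-\beta(1-\beta)\|p-p'\|^2\\
&\le(k_n^2-1)\beta(1-\beta)\|p-p'\|^2\to0.
\end{aligned}
$$
So $Sw=\lim S^{n+1}w=w$, and $F$ is closed and convex. If $\varepsilon_j\to0$, then $\{z_{\varepsilon_j}\}$ has a convergent subsequence. By (2.5), its limit lies in $F$ at distance $\operatorname{dist}(x_0,F)$ from $x_0$, so it is $P_Fx_0$. □

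We now show that only the logarithmic factor and the constant in (2.4) can be improved. The proof hides a chain of coordinates in a random frame, a standard device for lower bounds [14, 18].

**Theorem 2.3.** *Let $H$ be infinite-dimensional, $\varepsilon>0$ and $\alpha=\lambda=1/2$. Let $\gamma_1,\gamma_2,\ldots\ge1$ be arbitrary, put $n=\lfloor\min_d d\gamma_d^2\rfloor$, and let $C$ be a closed ball about $0$ of radius at least $8\varepsilon\gamma_1$. Consider any algorithm, possibly randomized, that evaluates $A$ or powers of $S$ fewer than $n$ times and returns $z\in C$.*

*Then there are a nonexpansive semi-compact $S:C\to C$ and an $\alpha$-inverse-strongly monotone $A$, with $F\neq\emptyset$ and $\kappa_d(\varepsilon)\le13\gamma_d$ for all $d$, for which $r(z)>\varepsilon$ with probability at least $0.99$.*

*Proof.* Fix a subspace $Y$ of large finite dimension $M$ and a unit vector $e_0\perp Y$. Let $e_1,\dots,e_n\in Y$ be orthonormal. Put $a=7\varepsilon$, $\tau=a/(2n)$ and
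$$\Gamma=\{y\in\mathbb R^n:a\ge y_1\ge\dots\ge y_n\ge0\}.$$
For $x\in H$, let $y$ be the projection onto $\Gamma$ of the vector with entries $\max\{\langle x,e_i\rangle-\tau,0\}$, $1\le i\le n$. Define
$$Wx=ae_1+\sum_{i<n}y_ie_{i+1}+(a/2-y_n)e_0.\tag{2.6}$$
The mapping $W$ is a composition of nonexpansive mappings. It maps into $C$, because $\|Wx\|\le8\varepsilon\sqrt n\le 8\varepsilon\gamma_1$. It fixes $p=\sum_{i=1}^n(a-(i-1)\tau)e_i$, for which $y_i=a-i\tau$.

Take $S=P_Y$ and $A=I-W$. Then $S$ is nonexpansive and semi-compact, $A$ is $\frac12$-inverse-strongly monotone, $p\in F$, and
$$r(x)=\max\{\|x-P_Yx\|,\tfrac12\|x-Wx\|\}.$$

We estimate $\kappa_d(\varepsilon)$. For $d\le n$, split $\{1,\dots,n\}$ into $d$ intervals of at most $\lceil n/d\rceil$ elements. Let $E_d$ consist of the vectors $\sum_{i=1}^n w_ie_i$ whose coefficients are constant on each interval and equal to $a$ on the first. It is an affine subspace of dimension $d-1$.

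The coefficients of $w=P_YWx$ satisfy $a=w_1\ge\dots\ge w_n\ge0$. Replace each by the first coefficient of its interval. If $o_1,\dots,o_d$ are the oscillations of the coefficients on the intervals, we get
$$\operatorname{dist}(w,E_d)^2\le\frac nd\sum_jo_j^2\le\min\Big\{\frac nd\,a^2,\ \frac{n^2}{d^2}\sum_{i<n}(w_i-w_{i+1})^2\Big\}.\tag{2.7}$$
Consequently
$$\operatorname{dist}(Wx,E_d)\le a/2+a\sqrt{n/d}\le11\varepsilon\sqrt{n/d}.\tag{2.8}$$
Since $\|x-Wx\|\le2r(x)$ and $\sqrt{n/d}\le\gamma_d$, we obtain $\kappa_d(\varepsilon)\le13\gamma_d$. For $d>n$, the subspace $E_n$ gives $\kappa_d(\varepsilon)\le13$.

Next suppose that $j\le n$ and $\langle x,e_i\rangle\le\tau$ for all $i\ge j$. Then $y_i=0$ for $i\ge j$, because setting these entries to zero preserves $\Gamma$ and does not increase the distance being minimized. In this case $Wx$ is given by a formula $W_j(x)$ that involves only $x,e_0,\dots,e_j$.

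Choose the frame $e_1,\dots,e_n$ uniformly at random. Evaluations of powers of $S$ reveal nothing about it. Simulate the algorithm, answering its $j$th query $x_j$ to $A$ by $x_j-W_j(x_j)$, and regard the output as the last point $x_j$. There are at most $n$ such points.

In the simulation, $x_j$ depends only on $e_1,\dots,e_{j-1}$ and the randomness of the algorithm. Given these, each $e_i$ with $i\ge j$ is uniform on the unit sphere of a space of dimension at least $M-n$. Hence $\mathbb E\langle x_j,e_i\rangle^2\le D^2/(M-n)$. For large $M$, Markov's inequality shows that with probability at least $0.99$ we have $\langle x_j,e_i\rangle\le\tau$ for all $i\ge j$ and all $j$.

On this event the simulation agrees with the true run, and $\langle Wz,e_0\rangle=a/2$. Therefore
$$7\varepsilon/2\le\|z-Wz\|+|\langle z,e_0\rangle|\le3r(z),$$
so $r(z)>\varepsilon$. By averaging, some fixed frame gives failure probability at least $0.99$. □

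*Remark 2.4.* The examples of Theorem 2.3 satisfy all the hypotheses on the mappings in [11, Theorem 2.1], while Theorem 2.2 needs no Lipschitz condition on $S$. A query in (2.3) uses one evaluation of $A$ and $m+1$ of $S$; if $k_n\equiv1$, we may take $m=1$. The other operations in (2.1) take place in the span of $g_1,\dots,g_n$. We do not estimate their arithmetic cost.

## 3. The nonexpansive case

In this section there is one nonexpansive mapping $T$, and $r(x)=\|x-Tx\|$. The choice $T=U$ covers a variational inequality alone.

Let $T$ be a nonexpansive self-mapping of a closed convex subset of a Banach space, and let $\mu\ge1$. The resolvent $Jx$ is the fixed point of the contraction $w\mapsto(x+\mu Tw)/(1+\mu)$. The mapping $J$ is nonexpansive, it fixes the fixed points of $T$, and
$$x-Jx=\mu(Jx-TJx).\tag{3.1}$$
Every $\lceil\mu\rceil$ iterations of the contraction at least halve the distance to $Jx$.

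**Theorem 3.1.** *(i) There is a deterministic algorithm which, given $C\subset H$, $0<\varepsilon\le D$ and access to a nonexpansive $T:C\to C$, finds $z\in C$ with $r(z)\le\varepsilon$ in at most $c\,\ell^6\min_d d\,\kappa_d(\varepsilon)$ evaluations.*

*(ii) Let $H,\varepsilon,\gamma_d,C$ be as in Theorem 2.3, and put $n=\lfloor\min_d d\gamma_d\rfloor$. Every randomized algorithm making fewer than $n-1$ evaluations fails to reach residual $\varepsilon$, with probability at least $0.99$, for some nonexpansive $T:C\to C$ with $\kappa_d(\varepsilon)\le4\gamma_d$ for all $d$.*

*Proof.* (i) Assume $0\in C$, extend $T$ to $H$ as $TP_C$, and put $G=I-T$. This operator is monotone, and it has a zero $p\in C$ by the Browder–Göhde–Kirk theorem. Let $E$ and $\kappa\le D/\varepsilon$ satisfy (1.1). Since $r(Tw)\le\|Gw\|$,
$$\operatorname{dist}(w,E)\le2\kappa\max\{\varepsilon,\|Gw\|\}\qquad(w\in H).$$

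Suppose that $\kappa\le\mu<2\kappa$. Run the sliced hybrid method with $R=2D$ and $\eta=\varepsilon/4$. At a query $x$, use $O(\mu\ell)$ evaluations to find $w$ within $\varepsilon/6$ of $Jx$. By (3.1),
$$\|w+\mu Gw-x\|\le(1+2\mu)\varepsilon/6\le\mu\varepsilon/2.$$
If $\|Gw\|\le\varepsilon$, return $z=Tw$. Otherwise answer with $g=Gw/\|Gw\|$ and $t=\mu\|Gw\|/4\ge\eta$. Monotonicity gives $\langle g,w-p\rangle\ge0$. Hence
$$\langle g,x-p\rangle\ge\langle g,x-w\rangle\ge2t,\qquad\operatorname{dist}(x,E)\le(\tfrac32\mu+2\kappa)\|Gw\|\le14t.$$
By the first inequality, $B(p,\eta)$ is never cut, so the method can end only by returning $z$. By the second and Lemma 2.1, it does so within $c\,d\ell^4$ queries. These cost $O(d\kappa\ell^5)$ evaluations.

Since $\kappa$ is unknown, run the $O(\ell)$ choices $\mu=1,2,4,\dots,2^{\lceil\log(D/\varepsilon)\rceil}$ in turn, one evaluation at a time.

(ii) Use (2.6) with $a=3\varepsilon\sqrt n$ and $\tau=a/(2n)$, and let $T=P_YW$. Then $\|Tx\|\le3\varepsilon n\le3\varepsilon\gamma_1$, so $T$ maps into $C$. If $w=Tx$, the coefficient of $e_{i+1}$ in $Tw$ is $\max\{w_i-\tau,0\}$. Therefore
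$$\Big(\sum_{i<n}(w_i-w_{i+1})^2\Big)^{1/2}\le\|w-Tw\|+\tau\sqrt n\le r(x)+\tfrac32\varepsilon.\tag{3.2}$$
With (2.7), this gives $\kappa_d(\varepsilon)\le1+\frac52n/d\le4\gamma_d$ for $d\le n$. For $d>n$ we have $\kappa_d(\varepsilon)=1$, since $Tx\in E_n$.

The simulation in Theorem 2.3 shows that, with probability at least $0.99$, the output $z$ has $y_{n-1}=0$. Then $w=Tz$ has $w_1=a$ and $w_n=0$. The left side of (3.2) is thus at least $a/\sqrt n=3\varepsilon$, so $r(z)>\varepsilon$. □

Outside Hilbert space, the inequality $\|Tx-v\|\le\|x-v\|$ need not define a half-space, and Lemma 2.1 is unavailable. Nevertheless, semi-compactness still gives a bound independent of the space.

**Theorem 3.2.** *Let $B=B(0,D)$ be a ball in any real Banach space, and let $T:B\to B$ be nonexpansive. Let $0<\varepsilon\le t\le2D$, $0\le\delta\le D$ and $d\ge1$. Suppose that some linear subspace $E$ of dimension at most $d$ satisfies*
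$$\operatorname{dist}(Tx,E)\le\delta\quad\text{whenever }x\in B\text{ and }r(x)\le t.$$
*Then a deterministic algorithm, given $d,t,\delta$ but not $E$, finds a point of residual at most $\varepsilon$ in at most*
$$c\,d^3\Big(\frac Dt+\frac{\sqrt d\,\delta}{\varepsilon}\Big)\log^8\frac{8dD}{\varepsilon}$$
*evaluations.*

The proof rests on a finite-dimensional lemma. It applies the centerpoint idea of [6, 10] to pairs of points, and combines it with recursive regularization [1].

**Lemma 3.3.** *Let $K=B(0,D)$ in a normed space of dimension $h$, let $\Delta>0$, and put $M=\lceil\log(2+D/\Delta)\rceil$. Suppose that an oracle either refuses a query $x\in K$ or answers with $y\in K$, and that any two answered queries satisfy $\|y-y'\|\le\|x-x'\|+\Delta$. Then $c(h+1)^2M^2$ queries suffice to obtain either a refusal or an answer with $\|x-y\|\le cM\Delta$.*

*Proof.* We stop at any refusal. Let $(x_i,y_i)$ denote the data obtained so far. For $s\ge\Delta$ and an affine mapping $f:K\to K$ with Lipschitz constant at most $1-\nu$, where $0<\nu<1$, put
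$$Z(s)=\{v\in K:\|f(y_i)-v\|\le(1-\nu)\|x_i-v\|+s\text{ for all }i\}.$$
This set shrinks as data are added.

*We claim that $O((h+1)^2M)$ further queries make $\operatorname{diam}Z(s)\le10s/\nu$.* Fix an $s$-net of $K$ with at most $(1+2D/s)^h$ points. Let $\Pi$ be the set of pairs of net points that lie in $Z(3s)$ and are more than $8s/\nu$ apart. Net points within $s$ of $Z(s)$ lie in $Z(3s)$, so it suffices to make $\Pi$ empty. For this we show that, if $\Pi\ne\emptyset$, some query removes at least $|\Pi|/(h+1)$ pairs, whatever its answer.

Suppose not. Cover $K$ by finitely many relatively open sets of diameter less than $s$, with no point in more than $h+1$ of them, and let $\{\varphi_k\}$ be a subordinate partition of unity. In the $k$th set choose a point $x^k$, together with an answer $y^k\in K$ that would remove fewer than $|\Pi|/(h+1)$ pairs. Brouwer's theorem gives a point
$$x=\sum_k\varphi_k(x)f(y^k).$$
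Some pair survives all the $(x^k,y^k)$ with $\varphi_k(x)>0$. By convexity of the norm, each member $v$ of this pair satisfies
$$\|x-v\|\le(1-\nu)(\|x-v\|+s)+3s.$$
Both members are then within $4s/\nu$ of $x$, contrary to the definition of $\Pi$. This proves the claim.

For $q\in K$ put
$$\Phi(q)=\{y\in K:\|y-y_i\|\le\|q-x_i\|+\Delta\text{ for all }i\}.$$
If some $\Phi(q)$ is ever empty, we query $q$, and the oracle must refuse. Otherwise $q\mapsto f(\Phi(q))$ has closed graph and nonempty convex values. Kakutani's theorem gives $q=f(b)$ with $b\in\Phi(q)$, and such a point $q$ lies in $Z(\Delta)$.

Now let $\nu_j=2^{j-M-2}$, $f_0=I$ and $a_0=0$. For $j=1,\dots,M$, put
$$f_j=(1-\nu_j)f_{j-1}+\nu_ja_{j-1},$$
and let $Z_j$ be the set $Z$ for $f_j$ and $\nu_j$. Apply the claim with $s=\Delta$ and with $s=21\Delta$, and then choose $a_j\in Z_j(\Delta)$. After the last stage, query $a_M$ and call its answer $y$.

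If no refusal has been forced, the final data give points $q_j=f_j(b_j)$ with $b_j\in\Phi(q_j)$. Since $q_j\in Z_j(\Delta)$, we have $\|q_j-a_j\|\le10\Delta/\nu_j$. For $1\le j<M$,
$$\|f_{j+1}(b_j)-q_j\|=\nu_{j+1}\|a_j-q_j\|\le20\Delta,$$
so $q_j\in Z_{j+1}(21\Delta)$. Hence
$$\|a_{j+1}-a_j\|\le210\Delta/\nu_{j+1}+10\Delta/\nu_j=115\Delta/\nu_j.$$
This also holds for $j=0$, since $D\le\Delta/\nu_0$. Summing, we get $\|q_M-a_{j-1}\|\le460\Delta/\nu_j$.

The point $q_M=f_M(b_M)$ is a convex combination of $b_M$ and the points $a_{j-1}$. The weight of $a_{j-1}$ is at most $\nu_j$, so that of $b_M$ is at least $1/2$. Thus $\|q_M-b_M\|\le920M\Delta$. Finally, $\|q_M-a_M\|\le40\Delta$ and $\|y-b_M\|\le41\Delta$, so $\|y-a_M\|\le(920M+81)\Delta$. □

*Proof of Theorem 3.2.* We may assume $\delta\ge\varepsilon/(2\sqrt d)$, since this changes the bound by at most a constant factor. Put
$$h=\lceil d\log(2D/\delta)\rceil,\qquad\theta=4\delta\sqrt h,\qquad\Delta=6\theta,\qquad\mu=4D/t+c'M\Delta/\varepsilon,$$
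where $M$ is as in Lemma 3.3 and $c'$ is a large absolute constant. Starting from $V=\{0\}$, apply Lemma 3.3 to $K=V\cap B$ with the following oracle.

At $x\in K$, compute $w\in B$ within $\min\{\delta,\varepsilon/4\}$ of $Jx$. By (3.1),
$$r(w)\le\|x-Jx\|/\mu+\varepsilon/2\le t.\tag{3.3}$$
So $z=Tw$ lies within $\delta$ of $E$. If $\operatorname{dist}(z,V)>\theta$, refuse, adjoin $z$ to $V$, and start again. Otherwise choose $\hat z\in K$ within $2\theta$ of $z$, and answer with $y=(x+\mu\hat z)/(1+\mu)$. Then $\|y-Jx\|\le3\theta$, so the hypothesis of the lemma holds.

A run without refusal produces $x$ with $\|x-Jx\|\le cM\Delta$. For large $c'$, (3.3) then gives $r(w)\le\varepsilon$.

Suppose that there were $h$ refusals, with vectors $z_1,\dots,z_h$. By the Hahn–Banach theorem there are norm-one functionals $\psi_i$ with $\psi_i(z_i)>\theta$ and $\psi_i(z_j)=0$ for $j<i$. The triangular matrix $\big(\psi_i(z_j)/(\delta\sqrt h)\big)$ has determinant greater than $4^h$. Its columns have Euclidean norm at most $D/\delta$. They lie within distance 1 of the image of $E$ under $(\psi_1,\dots,\psi_h)$. Lemma 1.3 gives $2^h<(D/\delta)^d$, contrary to the choice of $h$.

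There are thus at most $h$ runs, each of $O(h^2M^2)$ queries. With $\ell'=\log(8dD/\varepsilon)$, we have $h=O(d\ell')$ and $M=O(\ell')$, and each query costs $O(\mu\ell')$ evaluations. Multiplying these bounds proves the theorem. □

*Remark 3.4.* Suppose that $\operatorname{dist}(x,E)\le\kappa r(x)$ on $B$ for a fixed finite-dimensional $E$. For small $\varepsilon$, the choice $t=\sqrt{\varepsilon D/\kappa}$, $\delta=\kappa t$ gives order $\varepsilon^{-1/2}$ up to logarithms, compared with Halpern's $\varepsilon^{-1}$. If instead $T(B)$ is approximated by $d$-dimensional subspaces with error exponentially small in $d$, the choice $t=2D$ gives a power of $\log(1/\varepsilon)$. We do not claim that Theorem 3.2 is sharp.

## 4. Applications

In this section we return to the hypotheses of Theorem 2.2 and estimate (2.4) for two classes of mappings. The same method serves for both, and the implied constants may depend on the problem. Since $A$ is arbitrary, the results also cover common fixed points of $S$ and a $k$-strictly pseudocontractive $T:C\to C$: take $A=I-T$ and $\lambda=1-k$, as in [11].

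**Theorem 4.1.** *Let $S=L+K$, where $L$ is a bounded linear operator and $I-L$ is invertible. Let $s>0$, and suppose that for every $d$ the set $K(C)$ lies within $d^{-s}$ of an affine subspace of dimension less than $d$. Then the method of Theorem 2.2 makes $O(\varepsilon^{-\min\{2,1/s\}}\ell^4)$ queries.*

*On the unit ball of an infinite-dimensional Hilbert space, no randomized algorithm achieves a smaller exponent for the number of evaluations of $S$ and $A$, even if $L=0$ and $S$ is nonexpansive.*

*Proof.* Let $E$ be the subspace given for $d=\lceil\varepsilon^{-1/s}\rceil$. From $x=(I-L)^{-1}(x-Sx+Kx)$ we get
$$\operatorname{dist}(x,(I-L)^{-1}E)\le\|(I-L)^{-1}\|\,(r(x)+\varepsilon).$$
So $\kappa_d(\varepsilon)=O(1)$. Together with $\kappa_1(\varepsilon)\le D/\varepsilon$, this gives the upper bound.

For the lower bound, exchange the two mappings in Theorem 2.3. That is, take $S=W$ and $A=I-P_Y$, with $n=\lfloor(11\varepsilon)^{-\min\{2,1/s\}}\rfloor$. Then $11\varepsilon\sqrt{n/d}\le d^{-s}$ for $d\le n$. Hence $W$ maps into the unit ball, and (2.8) gives the required subspaces. For $d>n$, the image of $W$ lies in an affine subspace of dimension $n$. The inequality $\|z-Wz\|+|\langle z,e_0\rangle|\le3r(z)$ still holds, so the same simulation shows that $n$ evaluations are needed. □

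**Theorem 4.2.** *Let $S$ be continuous and semi-compact. Suppose that near each $p\in F$ it extends to a $C^\infty$ mapping on a neighborhood of $p$ in $H$, and that $I-S'(p)$ has finite-dimensional kernel and closed range. Then the method of Theorem 2.2 makes $O(\varepsilon^{-\beta})$ queries for every $\beta>0$. If the extensions are real analytic, it makes $O(\ell^{\,b})$ queries for some $b$.*

*Proof.* Fix $p\in F$, and let $N$ and $Y$ be the kernel and range of $I-S'(p)$. The mapping $x\mapsto(P_Nx,P_Y(x-Sx))$ into $N\times Y$ has invertible derivative at $p$. Let $\Psi$ be its local inverse, and put $\varphi(u)=\Psi(u,0)$ on a small closed cube in $N$ centered at $P_Np$. Since $\Psi$ is locally Lipschitzian,
$$\|x-\varphi(P_Nx)\|=O(r(x))\qquad\text{for }x\in C\text{ near }p.$$

Fix $j\ge1$ and divide the cube into cubes of side comparable to $\varepsilon^{1/j}$. On each of them, the Taylor polynomial of $\varphi$ of degree $j-1$ has error $O(\varepsilon)$. The coefficients of all these polynomials span a subspace of dimension $O(\varepsilon^{-\dim N/j})$. In the analytic case, if the original cube is small enough, one Taylor polynomial of degree $O(\ell)$ suffices, and the dimension is $O(\ell^{\dim N})$.

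The set $F$ is compact, so finitely many of these neighborhoods cover it. Outside their union $r$ has a positive lower bound, by semi-compactness and continuity. Hence the sum of the finitely many subspaces satisfies (1.1) with $\kappa$ independent of $\varepsilon$. Since $j$ is arbitrary, (2.4) gives both conclusions. □

## References

[1] Z. Allen-Zhu, *How to make the gradients small stochastically: even faster convex and nonconvex SGD*, Adv. Neural Inf. Process. Syst. **31** (2018).

[2] O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math. **48** (1986), 499–523.

[3] H. H. Bauschke, J. Chen and X. Wang, *A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition*, arXiv:1211.1639.

[4] C. Boonyasiriwat, K. Sikorski and C. Tsay, *Circumscribed ellipsoid algorithm for fixed-point problems*, Math. Comp. **80** (2011), 1703–1723.

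[5] S. Bubeck and Y. T. Lee, *Black-box optimization with a politician*, arXiv:1602.04847.

[6] X. Chen, Y. Li and M. Yannakakis, *Computing a fixed point of contraction maps in polynomial queries*, Proc. STOC 2024.

[7] R. DeVore, G. Petrova and P. Wojtaszczyk, *Greedy algorithms for reduced bases in Banach spaces*, Constr. Approx. **37** (2013), 455–466.

[8] E. Gladin, *Dimension-adaptive accuracy certificates for convex optimization*, arXiv:2610.11448.

[9] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math. **10** (1960), 1257–1261.

[10] S. Haslebacher, J. Lill, P. Schnider and S. Weber, *Query-efficient fixpoints of $\ell_p$-contractions*, Proc. FOCS 2025.

[11] X.-F. He, Y.-C. Xu and Z. He, *Strong convergence theorems for asymptotically quasi-nonexpansive mappings and inverse-strongly monotone mappings*, East Asian Math. J. **27** (2011), 1–9.

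[12] T.-H. Kim and H.-K. Xu, *Strong convergence of modified Mann iterations for asymptotically nonexpansive mappings and semigroups*, Nonlinear Anal. **64** (2006), 1140–1152.

[13] K. Nakajo and W. Takahashi, *Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups*, J. Math. Anal. Appl. **279** (2003), 372–379.

[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proc. ICML 2022.

[16] S. Sabach and S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim. **27** (2017), 640–660.

[17] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **341** (2008), 276–286.

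[18] B. Woodworth and N. Srebro, *Lower bound for randomized first order convex optimization*, arXiv:1709.03594.
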